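# A Lower Bound on the Mixing Time of Parallel Tempering for All Ladders of Restricted Boltzmann Machines with Given Receptive Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel tempering (PT) samples from a restricted Boltzmann machine (RBM) with the help of a ladder of auxiliary distributions. When a ladder of temperatures fails, a common remedy is to look for another path through parameter space. We prove that a good path need not exist. We construct an RBM of polynomial size with $m$ visible units and sixteen receptive fields, each of which omits $105d$ visible units. Here $d$ can be any integer between a constant multiple of $\log m$ and $m/120$. For every ladder of RBMs with these receptive fields, PT needs $2^{\Omega(d)}$ replicas or $2^{\Omega(d)}$ iterations. The auxiliary RBMs may have arbitrary weights and any number of hidden units, and they may be chosen with unlimited computational power. The bound holds for the original chain, for reversible and non-reversible swapping schemes, and for most starting states under the stationary distribution. It uses no complexity-theoretic assumption. Ladders with unrestricted connectivity are not covered.

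*Keywords:* restricted Boltzmann machines, parallel tempering, torpid mixing, annealing paths

## 1. Introduction

Parallel tempering (PT, [2]) is a standard sampler for training restricted Boltzmann machines (RBMs) [3, 4]. Fischer and Igel [1] gave the first bound on its convergence rate in this setting. They conjectured that an exponential dependence on the size of the model cannot be avoided in general, and they asked for conditions under which mixing is torpid.

Earlier lower bounds for tempering concern a given path of distributions. Bhatnagar and Randall [5] showed that tempering is torpid on the mean-field Potts model for every choice of temperatures. Woodard et al. [6] gave general conditions under which a given ladder fails (see also [7]). Such failures can often be repaired by leaving the temperature path, as is done in [5] for the same Potts model. Other proposals include moment averaging [8], optimized paths [9], fitted reference distributions [10], and a ladder made of the RBMs visited during training [11].

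This raises a stronger form of the question in [1]: does every RBM have *some* ladder, among the models of its own architecture, on which PT mixes rapidly? The hardness of sampling RBMs [12] does not answer it. That result is conditional, and it leaves open that good ladders exist but are hard to compute.

We show that the answer is no, even for architectures that lack only a vanishing fraction of all connections. To our knowledge, this is the first unconditional lower bound for tempering that holds for all paths through the full parameter space of a Boltzmann machine.

The proof regards the ladder as an adversary that modifies a sample one bit at a time. This view is borrowed from non-malleable codes [13], where Aggarwal et al. [14] used additive combinatorics to reduce arbitrary tampering to affine tampering. We combine such a reduction with the conditional independences that all models of the architecture share.

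Section 2 fixes the setting, and section 3 contains the main result. Section 4 collects the tools for the proof in section 5. A discussion and conclusions follow.

## 2. Background

We first describe the architecture and then the class of PT algorithms to which the bound applies. Throughout, $\log$ is the logarithm to base 2.

### 2.1. Restricted Boltzmann machines and receptive fields

A binary RBM with $m$ visible and $n$ hidden units is a distribution

$$\pi(v,h)\propto\exp\Big(\sum_{i,j}h_iw_{ij}v_j+\sum_jb_jv_j+\sum_ic_ih_i\Big)$$

on $\{0,1\}^{m+n}$. Its visible marginal is

$$\bar\pi(v)\propto e^{\sum_jb_jv_j}\prod_{i=1}^n\Big(1+e^{c_i+\sum_jw_{ij}v_j}\Big).\tag{1}$$

A hidden unit is *confined* to a set $R$ of visible units if its weights outside $R$ are zero.

Let $d\le m/120$. To each of the 120 edges $e$ of the complete graph on $\{1,\dots,16\}$ we assign its own block $B_e$ of $d$ visible units. The remaining $m-120d$ units form a block $B_0$. The sixteen *receptive fields* are

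$$R_i=B_0\cup\bigcup_{e\ni i}B_e,\qquad i=1,\dots,16 .$$

Each contains all but $105d$ visible units.

We write $v=(z,(v_e)_e)$, where $z$ is the state of $B_0$. For a set $J$ of edges let $v_J=(z,(v_e)_{e\in J})$, and let $m_J$ be the number of bits in $v_J$. Note that $v_J$ always includes $z$. If $J_i$ denotes the set of edges at vertex $i$, then $v_{J_i}$ is the state of $R_i$.

A distribution $\mu$ on $\{0,1\}^m$ *factorizes* if

$$\mu(v)=\prod_{i=1}^{16}\psi_i(v_{J_i})\tag{2}$$

for some nonnegative functions $\psi_i$. By (1), the visible marginal of an RBM factorizes if every hidden unit is confined to one of the $R_i$.

### 2.2. Parallel tempering on an arbitrary ladder

A *ladder* for $\pi$ is a sequence $\pi_0,\dots,\pi_N=\pi$ of RBMs on the same visible units. Their hidden layers may differ. The usual ladder multiplies all parameters of $\pi$ by inverse temperatures $\beta_t$. A PT state $x=(x_{[0]},\dots,x_{[N]})$ holds one replica per level, and the stationary distribution is $\pi_{\rm PT}=\prod_t\pi_t$.

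Consider a transition matrix that leaves $\pi_{\rm PT}$ invariant. We call it an *exchange move* if it permutes the $N+1$ visible vectors, and a *local move* if it changes at most one bit in each of them. Both may change the hidden vectors arbitrarily. A *PT chain* is a chain in which every iteration is a sequence of such moves, at most $m$ of them local. The sequence may depend on the iteration number and on random choices that are independent of the state.

This covers the usual algorithms. A Metropolis swap is an exchange move, and so is an update of hidden layers. A blockwise Gibbs update of visible layers equals $m$ local moves, because the visible units are conditionally independent. In particular, the non-reversible even-odd scheme used in practice is a PT chain.

So is the matrix $P=QTQ$ analyzed in [1], for levels with a common hidden layer. There $Q$ proposes to swap a random adjacent pair, $T$ resamples a random layer at a random level, and both hold with probability $\frac12$. This $P$ is reversible and nonnegative definite, and $\mathrm{Gap}(P)$ denotes its spectral gap.

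We write $P_N^k(x,\cdot)$ for the distribution of the visible vector of the original chain (level $N$) after $k$ iterations from $x$. The total variation distance is denoted by $\|\cdot\|$.

## 3. Main Result

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that the following holds for all positive integers $m,d$ with $\gamma^{-1}\log m\le d\le m/120$. There is an RBM $\pi$ with $m$ visible units, $O(m^7)$ hidden units each confined to one of $R_1,\dots,R_{16}$, and integer parameters bounded by a polynomial in $m$, that has the following property.*

*Let $\pi_0,\dots,\pi_N=\pi$ be any ladder in which, at each level, all but at most $\gamma d$ hidden units are confined to one of $R_1,\dots,R_{16}$. If $N+1\le2^{\gamma d}$ and $k\le2^{\gamma d}$, then every PT chain on this ladder satisfies*

$$\sum_x\pi_{\rm PT}(x)\,\big\|P_N^k(x,\cdot)-\bar\pi\big\|\ \ge\ 1-2^{-\gamma d}.\tag{3}$$

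The proof is in section 5. For any fixed small $\varepsilon>0$, the choice $d=\lfloor\varepsilon m/120\rfloor$ lets every hidden unit see a fraction $1-\varepsilon$ of the visible layer and gives a bound that is exponential in $m$. For $d=\lceil\log^2m\rceil$, each hidden unit lacks only $O(\log^2m)$ connections, and the bound is still superpolynomial.

The following two consequences are proved in Appendix B. The first confirms the conjecture in [1] that PT for RBMs is not rapidly mixing in general, and does so for all ladders of the architecture at once.

**Corollary 1.** *For this RBM, every ladder that satisfies the connectivity condition of theorem 1, and every $N\ge1$, the matrix $P=QTQ$ satisfies $\mathrm{Gap}(P)\le m\,2^{-\gamma d}$.*

Ladders are often tuned by counting the replicas that travel from one end to the other. Here this count cannot be made appreciable.

**Corollary 2.** *Under the assumptions of theorem 1, let $\pi_0$ be uniform. Start the chain from $\pi_{\rm PT}$ and observe it after each iteration. With probability at least $1-2^{-\gamma d}$, no replica travels from level $0$ to level $N$ within $2^{\gamma d}$ iterations.*

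## 4. Bounding the Loss of Information

This section introduces the notion of closeness used in the proof and states the general results that we need.

### 4.1. Definitions

Let $\mathcal J$ consist of the empty set and the 120 sets $\{e\}$. A *link of degree $\ell$* is a family $(G_J)_{J\in\mathcal J}$, where $G_J$ is a bipartite graph between two copies of $\{0,1\}^{m_J}$ with all degrees at most $\ell$. Two vectors $v,v'$ are *linked* if $(v_J,v'_J)\in G_J$ for all $J\in\mathcal J$. Each vector is linked to at most $\ell^{120}$ vectors.

A *cut* is the set $\Sigma$ of the 64 edges between eight vertices and the other eight. Two cuts *cross* if together they divide the vertices into four groups of four.

Every $J\in\mathcal J$ lies in some cut $\Sigma$, and it is the intersection of $\Sigma$ with at most 64 cuts that cross $\Sigma$. To see this, take for each $e'\in\Sigma\setminus J$ a crossing cut that contains $J$ but not $e'$. Such a cut exists, since the requirement concerns at most two distinct edges and at most two vertices on each side of $\Sigma$.

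The *additive energy* $\mathrm{En}(\Gamma)$ of a set $\Gamma\subset\mathbb F_2^D$ is the number of quadruples in $\Gamma^4$ with sum zero. It is at most $|\Gamma|^3$.

### 4.2. General results

The first result combines the Balog–Szemerédi–Gowers theorem ([16], section 2.5) with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [15].

**Theorem 2.** *There is an absolute constant $C_1\ge1$ with the following property. If $K\ge2$ and $\Gamma\subset\mathbb F_2^D$ is nonempty with $\mathrm{En}(\Gamma)\ge|\Gamma|^3/K$, then some affine subspace with at most $|\Gamma|$ elements contains at least $K^{-C_1}|\Gamma|$ elements of $\Gamma$.*

Two applications of the Cauchy–Schwarz inequality bound the number of triples in $\Gamma_1\times\Gamma_2\times\Gamma_3$ with a prescribed sum by

$$\mathrm{En}(\Gamma_1)^{1/4}\,\mathrm{En}(\Gamma_2)^{1/4}\,|\Gamma_3|^{1/2}.\tag{4}$$

The next result is due to Kővári, Sós and Turán [17].

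**Theorem 3.** *Consider a bipartite graph with $n_1$ rows and $n_2$ columns in which no $k_1$ rows have $k_2$ common neighbors. It has at most $n_1n_2(k_2/n_2)^{1/k_1}+k_1n_2$ edges.*

We also use standard properties of entropy [20]. All random variables satisfy

$$H(W\mid Z)\le H(W\mid A,Z)+H(W\mid B,Z)+I(A;B\mid Z),\tag{5}$$

because $I(W;A\mid Z)\le I(B;A\mid Z)+H(W\mid B,Z)$. If $A$ and $B$ are conditionally independent given $Z$ under $\mu$, then the chain rule for relative entropy gives, for every distribution $\nu$,

$$I_\nu(A;B\mid Z)\le\mathrm{KL}(\nu\,\|\,\mu).\tag{6}$$

Finally, $H(W)\ge-\log\mathrm{cp}(W)$, where $\mathrm{cp}(W)=\sum_w\Pr(W=w)^2$ is the collision probability.

## 5. Proof of the main result

The visible marginal of our RBM is nearly uniform on a set $S$, which is constructed in step 1. We follow a replica that holds a sample $X$ at some time, and we compare $X$ with its state $Y$ at another time.

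Suppose that $X$ and $Y$ are linked with moderate degree. Step 2 shows that each receptive field can then recover its part of $X$ from its part of $Y$. If the units on a cut had lost information about their part of $X$, both sides of the cut would still know it, and they would be conditionally dependent. Step 3 uses (2) to exclude this. Step 4 concludes that the degree of the link can be reduced again after every bit flip. Hence the replica does not forget $X$, and step 5 derives (3).

We fix a constant $\kappa\le1/(40(8C_1+3))$ whose inverse is a positive integer, and we set $q=120m/\kappa$. Let $\tau$ be the least integer with $(1-1/q)^\tau\le2^{-\kappa d}$, so that $\tau\le qd$. Define

$$\rho=2^{-r}=(1-1/q)^\tau,\qquad p=64\tau q^2,\qquad k_1=\lfloor0.6\,d/r\rfloor,\qquad k_2=100m,\qquad s=\lfloor r/40000\rfloor .$$

Then $\kappa d\le r\le\kappa d+1$. The constant $\gamma$ is chosen last, and small enough that $s\ge8\gamma d$. Because $d\ge\gamma^{-1}\log m$, we have $m\le2^{\gamma d}$, and we may assume that $d$ and $s$ exceed any given constant. In particular,

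$$(8C_1+3)r\le0.05\,d,\qquad2rk_1\ge1.1\,d,\qquad k_2\le2^{0.05d},\qquad2k_1k_2\le q.\tag{7}$$

### 5.1. Step 1: Choosing the set $S$

*Linear equations.* Identify $\{0,1\}^d$ additively with the field $\mathbb F$ of order $2^d$, and fix $\omega\in\mathbb F\setminus\{0,1\}$. Let $\mathcal V$ be the space of all $v$ with

$$\sum_{j>i}v_{ij}+\omega\sum_{j<i}v_{ji}=0,\qquad i=1,\dots,16.\tag{8}$$

Let $W_i$ be the set of states of $R_i$ that satisfy the $i$-th equation.

The three equations at the vertices of a triangle, restricted to its three edges, have determinant $\omega+\omega^2\ne0$. They can therefore be solved for arbitrary right-hand sides. The same holds for four vertices and their six edges, even if the value on one edge is prescribed, because the other five edges contain a triangle with a pendant edge. This has three consequences.

* We have $|\mathcal V|=2^{m-16d}$.
* If $J$ is the union of two crossing cuts, then $v\mapsto v_J$ maps $\mathcal V$ onto $\{0,1\}^{m_J}$. Its kernel does not vanish identically on any receptive field.
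* The map $v\mapsto v_{J_i}$ takes $\mathcal V$ onto $W_i$, as the other fifteen vertices split into five triangles. Its kernel vanishes identically on $R_i$ and on no other field.

*Random tests.* A *test* on $R_i$ consists of a vector $w\in\{0,\dots,p\}^{R_i}$ and a set $\Phi\subset\{0,\dots,pm\}$. A state $u$ of $R_i$ passes if $w\cdot u\notin\Phi$. For each field we draw $\tau$ independent tests, with $w$ uniform on $\{1,\dots,p\}^{R_i}$ and with each integer placed in $\Phi$ independently with probability $1/q$. Let $S_i$ be the set of states in $W_i$ that pass all tests on $R_i$, and let

$$S=\{v:\ v_{J_i}\in S_i\text{ for all }i\}.$$

Each $v\in\mathcal V$ belongs to $S$ with probability $\rho^{16}$.

Two distinct states have the same value of $w\cdot u$ with probability at most $1/p$. Hence $j\le q$ distinct states all pass a given test with probability at most

$$(1-1/q)^j+\frac{q^2}{2p}\le(1-1/q)^j\Big(1+\frac{2q^2}{p}\Big).$$

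Since $(1+2q^2/p)^{16\tau}\le2$, any sets $U_i\subset W_i$ with $|U_i|\le q$ satisfy

$$\Pr(U_i\subset S_i\text{ for all }i)\le2\rho^{\sum_i|U_i|}.\tag{9}$$

*Planes.* Number the blocks of $R_i$ so that its states read $u=(z,u_1,\dots,u_{15})$. Fixing $z,u_4,\dots,u_{15}$ defines a *plane* in $W_i$. We write its points as $u(a_1,a_2)$, where $u_1=a_1$, $u_2=a_2$, and $u_3$ is determined by (8).

**Lemma 1.** *There are an absolute constant $C_2$ and a choice of tests for which the following statements hold, where $U$ is uniform on $S$.*

*(a) $|S|\ge2^{m-17d}$.*

*(b) $\mathrm{cp}(U_J)\le C_22^{-m_J}$ whenever $J$ is the union of two crossing cuts.*

*(c) $\mathrm{cp}(U_{J_i})\le C_2/(\rho|W_i|)$ for all $i$.*

*(d) Let $u,u'$ be planes in some $W_i$, and let $L\subset\mathbb F^2$ be an affine subspace over $\mathbb F_2$ with $|L|\le2^d$. Take $k_1$ pairs $(a_1,a_1')\in\mathbb F^2$ and $k_2$ pairs $(a_2,a_2')\in L$. If the resulting $2k_1k_2$ points $u(a_1,a_2)$ and $u'(a_1',a_2')$ are distinct, then they do not all lie in $S_i$.*

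*Proof.* Let $\mathcal V_0$ be $\mathcal V$ or one of the kernels above. Let $\sigma\in\{0,1\}$ be the number of fields on which $\mathcal V_0$ vanishes identically. By linearity over $\mathbb F$, at most a fraction $16\cdot2^{-d}$ of its elements vanish on a further field. By (9), the expected number of pairs $(v,v')\in S^2$ with $v+v'\in\mathcal V_0$ is at most

$$|\mathcal V||\mathcal V_0|\big(2\rho^{32-\sigma}+16\cdot2^{-d}\big)\le3|\mathcal V||\mathcal V_0|\rho^{32-\sigma}.\tag{10}$$

For $\mathcal V_0=\mathcal V$ this reads $\mathbb E|S|^2\le3(\mathbb E|S|)^2$. By the Paley–Zygmund inequality, $|S|\ge\frac12|\mathcal V|\rho^{16}$ with probability at least $\frac1{12}$. This event implies (a).

The number of kernels is bounded by an absolute constant. By Markov's inequality, with probability at least $\frac{23}{24}$ all the pair counts are at most a constant times the bound (10). Dividing by $|S|^2$ gives collision probabilities of order at most $|\mathcal V_0|/(|\mathcal V|\rho^\sigma)$. These are the bounds in (b) and (c).

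For (d), there are 16 fields, at most $2^{2m}$ pairs of planes, at most $2^{2d(d+1)}$ subspaces $L$, and at most $2^{2dk_1+dk_2}$ choices of pairs. By (7) and (9), each choice violates (d) with probability at most $2\rho^{2k_1k_2}\le2\cdot2^{-1.1dk_2}$. The total probability is at most

$$2^{5+2m+2d(d+1)+2dk_1-10dm}<\tfrac1{24}.$$

Thus all four statements hold together with positive probability. ∎

We fix such tests. Each equation (8) amounts to $d$ parity conditions, which are also tests. Appendix A turns all tests into an RBM $\pi$ of the size and connectivity stated in theorem 1, with

$$\bar\pi(v)\le2/|S|\quad\text{for all }v,\qquad\bar\pi(S)\ge1-2^{-m}.\tag{11}$$

### 5.2. Step 2: Recovering a receptive field

**Lemma 2.** *Fix a link of degree $2^{550s}$, and let $X,Y$ be random visible vectors that are almost surely linked. Assume that $X\in S$ and that $\Pr(X=v)\le2^{s+1}/|S|$ for all $v$. Then $H(X_{J_i}\mid Y_{J_i})\le2$ for every $i$.*

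*Proof.* Call two left vertices of $G_J$ *related* if they have a common neighbor. Each is related to at most $\Lambda=2^{1100s}$ vertices. Call $u\in S_i$ *ambiguous* if there is $u'\in S_i\setminus\{u\}$ such that $z$ is related to $z'$ and $(z,u_j)$ is related to $(z',u'_j)$ for all $j$. If $X_{J_i}$ is not ambiguous, it is the only element of $S_i$ that is compatible with $Y_{J_i}$ under the link. We count the ambiguous points in a fixed plane $u$.

*Reduction to injections.* There are at most $\Lambda^{13}$ choices for $z',u_4',\dots,u_{15}'$, that is, for the plane $u'$ of the second point. Given $z$ and $z'$, the related pairs $(u_j,u_j')$ form a bipartite graph of degree at most $\Lambda$. This graph is a union of $\Lambda$ matchings. Choose one matching for each of $j=1,2,3$, and regard it as a partial injection $g_j$ of $\mathbb F$ with graph $\Gamma_j\subset\mathbb F^2$. Altogether there are at most $\Lambda^{16}$ choices.

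Fix one choice. Let $\mathcal D$ be the set of $(a_1,a_2)$ for which $u(a_1,a_2)$ and $u'(g_1a_1,g_2a_2)$ are distinct points of $S_i$ whose third blocks are matched by $g_3$. We claim that

$$|\mathcal D|\le11\rho^{3/2}2^{2d}.\tag{12}$$

*Decomposing $\Gamma_2$.* Start with $\Gamma=\Gamma_2$, which has at most $2^d$ elements. As long as $\mathrm{En}(\Gamma)\ge\rho^82^{3d}$, we have $|\Gamma|\ge\rho^32^d$, and theorem 2 applies with $K=\rho^{-8}$. It yields a subset of size at least $\rho^{8C_1+3}2^d\ge2^{0.95d}$ that lies in an affine subspace with at most $2^d$ elements. We call this subset a *piece* and remove it from $\Gamma$. The process ends with disjoint pieces and a remainder $\Gamma$ with $\mathrm{En}(\Gamma)<\rho^82^{3d}$.

*The remainder.* Both points belonging to an element of $\mathcal D$ satisfy (8). So the element determines a triple in $\lambda_1\Gamma_1\times\lambda_2\Gamma_2\times\lambda_3\Gamma_3$ with a prescribed sum, where the $\lambda_j\in\{1,\omega\}$ are the coefficients in (8). Multiplication by $\lambda_j$ preserves energy. By (4), the number of elements of $\mathcal D$ with $(a_2,g_2a_2)$ in the remainder is at most

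$$(2^{3d})^{1/4}(\rho^82^{3d})^{1/4}\,2^{d/2}=\rho^22^{2d}.$$

*The pieces.* For $j=1,2$, color $\mathbb F$ with three colors so that $a$ and $g_ja$ have different colors unless they are equal. This is possible because $g_j$ consists of paths and cycles. Fix a piece $\Pi$, a color for $a_1$ and a color for $a_2$. The corresponding part of $\mathcal D$ is a bipartite graph with rows $\mathbb F$ and columns $\Pi$.

Suppose that $k_1$ rows have $k_2$ common neighbors. On this grid the points $u(a_1,a_2)$ are distinct, and by injectivity so are the points $u'(g_1a_1,g_2a_2)$. If $u'(g_1a_1,g_2a_2)=u(\tilde a_1,\tilde a_2)$ for two grid positions, then $g_ja_j=\tilde a_j$ has the color of $a_j$. This forces $\tilde a_j=a_j$ for $j=1,2$, which the definition of $\mathcal D$ excludes. Hence all $2k_1k_2$ points are distinct, contradicting lemma 1(d).

By theorem 3 and (7), the graph therefore has at most

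$$2^d|\Pi|\,2^{-0.9d/k_1}+k_1|\Pi|\le2^d|\Pi|\big(\rho^{3/2}+k_12^{-d}\big)$$

edges. Summing over the nine pairs of colors and over the pieces, and adding the remainder, proves (12).

*Conclusion.* Summing (12) over all choices and all planes shows that at most $11\Lambda^{16}\rho^{3/2}|W_i|$ points are ambiguous. By the Cauchy–Schwarz inequality and lemma 1(c), $X_{J_i}$ is ambiguous with probability at most

$$2^{s+1}\big(11C_2\Lambda^{16}\rho^{1/2}\big)^{1/2}\le2\sqrt{11C_2}\;2^{8801s-10000s}\le1/m .$$

Fano's inequality gives $H(X_{J_i}\mid Y_{J_i})\le2$. ∎

### 5.3. Step 3: Bounding the loss in a single block

**Lemma 3.** *In addition to the assumptions of lemma 2, let $\Pr(Y=v)\le2^s\mu(v)$ for all $v$, where $\mu$ factorizes. Then every $J\in\mathcal J$ satisfies*

$$H(Y_J\mid X_J)\le522s\qquad\text{and}\qquad H(X_J\mid Y_J)\le522s .$$

*Proof.* If $J$ is the union of two crossing cuts, lemma 1(b) gives $\mathrm{cp}(X_J)\le2^{2s+2}C_22^{-m_J}$. Therefore

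$$H(X_J)\ge m_J-3s.\tag{13}$$

The same bound follows for all subsets of $J$, since removing a block lowers the entropy by at most $d$.

*Cuts.* Let $\Sigma$ be a cut. Let $J^+$ and $J^-$ be the sets of edges that touch its first and second side, so that $J^+\cap J^-=\Sigma$. By (2), $v_{J^+}$ and $v_{J^-}$ are conditionally independent given $v_\Sigma$ under $\mu$. Hence (6) gives $I(Y_{J^+};Y_{J^-}\mid Y_\Sigma)\le s$.

The eight fields on either side cover $\Sigma$, so lemma 2 gives $H(X_\Sigma\mid Y_{J^\pm})\le16$. From (5) we obtain

$$H(X_\Sigma\mid Y_\Sigma)\le32+s\le2s .$$

Together with (13) and $H(Y_\Sigma)\le m_\Sigma$, this implies

$$H(Y_\Sigma\mid X_\Sigma)\le5s,\qquad H(Y_\Sigma)\ge m_\Sigma-5s.\tag{14}$$

*Intersections.* Let $J\subset\Sigma$, let $\Sigma'$ cross $\Sigma$, and put $J'=J\cap\Sigma'$. By (13),

$$I(X_J;X_{\Sigma'}\mid X_{J'})=H(X_J\mid X_{J'})+H(X_{\Sigma'})-H(X_{J\cup\Sigma'})\le d|J\setminus\Sigma'|+m_{\Sigma'}-m_{J\cup\Sigma'}+3s=3s .$$

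Applying (5) with $W=Y_{J'}$ and $Z=X_{J'}$ gives

$$H(Y_{J'}\mid X_{J'})\le H(Y_J\mid X_J)+H(Y_{\Sigma'}\mid X_{\Sigma'})+3s\le H(Y_J\mid X_J)+8s .$$

By section 4.1, every $J\in\mathcal J$ is reached from a cut $\Sigma$ by at most 64 such intersections. Thus $H(Y_J\mid X_J)\le5s+64\cdot8s=517s$. Moreover, (14) implies $H(Y_J)\ge m_J-5s$, and so

$$H(X_J\mid Y_J)=H(Y_J\mid X_J)+H(X_J)-H(Y_J)\le522s .\qquad∎$$

### 5.4. Step 4: Following a path of bit flips

Let $\ell=2^{540s}$. The next lemma does not require the path to be a Markov chain.

**Lemma 4.** *Let $X=Y^0,Y^1,\dots,Y^M$ be random visible vectors such that $X\sim\bar\pi$ and consecutive vectors differ in at most one bit. Suppose that there are factorizing distributions $\mu_1,\dots,\mu_A$ with*

$$\Pr(Y^j=v)\le\sum_{a=1}^A\mu_a(v)\qquad\text{for all }j\text{ and }v.$$

*Then there is a link of degree $\ell$ such that*

$$\Pr\big(X\in S\text{ and }X,Y^M\text{ are linked}\big)\ge1-2^{-m}-242\,AM\,2^{-s}.$$

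*Proof.* We use induction on $M$. For $M=0$, take the identity link and use (11).

For the induction step let $\mathcal G$ be the event obtained at time $M-1$, and write $Y=Y^M$. Enlarge the link of time $M-1$ by allowing one bit flip in the second vector. On $\mathcal G$, the vectors $X$ and $Y$ are linked by the enlarged link, which has degree $(m+1)\ell\le2^{550s}$.

Define a new link by joining $\xi$ and $\eta$ in $G_J$ if

$$\Pr(X_J=\xi\mid Y_J=\eta)\ge1/\ell\qquad\text{and}\qquad\Pr(Y_J=\eta\mid X_J=\xi)\ge1/\ell.\tag{15}$$

It has degree $\ell$. Next, given $Y$, draw an index $\alpha$ with probability proportional to $\mu_\alpha(Y)$. Then $\Pr(Y=v,\alpha=a)\le\mu_a(v)$.

Fix $J\in\mathcal J$, an index $a$, and one of the two inequalities in (15), say the first. Let $\mathcal B$ be the event that $\mathcal G$ occurs, $\alpha=a$, and $(X_J,Y_J)$ violates this inequality. Suppose that $\Pr(\mathcal B)\ge2^{-s}$, and let $\nu$ be the distribution of $(X,Y)$ given $\mathcal B$. By (11), $\nu$ satisfies the assumptions of lemma 3 with $\mu=\mu_a$. Therefore $H_\nu(X_J\mid Y_J)\le522s$.

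On the other hand, $\nu$ has relative entropy at most $s$ with respect to the unconditioned distribution. The chain rule gives

$$H_\nu(X_J\mid Y_J)\ge\mathbb E_\nu\big[-\log\Pr(X_J\mid Y_J)\big]-s\ge\log\ell-s=539s,$$

a contradiction. The second inequality in (15) is treated in the same way.

Hence each of the $121\cdot2\cdot A$ events $\mathcal B$ has probability below $2^{-s}$. If $\mathcal G$ occurs and none of them does, then $X\in S$ and the new link joins $X$ and $Y$. ∎

### 5.5. Step 5: Application to parallel tempering

Start the PT chain from $x\sim\pi_{\rm PT}$. After inserting idle moves, every iteration has exactly $m$ local moves. Let $X$ be the visible vector at level $N$ after $k$ iterations, so that $X\sim\bar\pi$.

Follow the replica that holds $X$ backwards through the exchange moves. Let $Y^j$ be its visible vector $j$ local moves earlier, for $0\le j\le M=km$. Consecutive vectors differ in at most one bit, and $Y^M$ is one of the visible vectors of $x$.

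After every move the PT state has distribution $\pi_{\rm PT}$, and $Y^j$ is one of its visible vectors. A union bound over the levels gives

$$\Pr(Y^j=v)\le\sum_{t=0}^N\bar\pi_t(v).$$

Conditioning on the unconfined hidden units of $\pi_t$ only changes the visible biases. Thus $\bar\pi_t$ is a mixture of at most $2^{\gamma d}$ factorizing distributions, and it is bounded by their sum. Lemma 4 applies with $A\le2^{2\gamma d}$ and $M\le2^{2\gamma d}$. Since $s\ge8\gamma d$, its event fails with probability at most

$$\delta=243\cdot2^{-4\gamma d}.\tag{16}$$

Let $\mathcal L(x)$ be the set of $v\in S$ that are linked to one of the visible vectors of $x$. We have shown that

$$\sum_x\pi_{\rm PT}(x)\,P_N^k(x,\mathcal L(x))\ge1-\delta .$$

On the other hand, $\ell^{120}=2^{64800s}\le2^d$, and $|S|\ge2^{103d}$ by lemma 1(a). With (11), every $x$ satisfies

$$\bar\pi(\mathcal L(x))\le(N+1)\,2^d\cdot2/|S|\le2^{-100d}.$$

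The left side of (3) is therefore at least $1-\delta-2^{-100d}\ge1-2^{-\gamma d}$. This proves theorem 1. ∎

## 6. Discussion

The proof uses the auxiliary levels only through the factorization (2). It therefore applies to every spacing of the temperatures, to separate temperatures for individual weights, and to interpolation towards any product reference distribution. It also applies to any training trajectory that ends at $\pi$ and keeps the receptive fields. Stationarity is the only property of the swaps that is needed. This is why the bound holds without reversibility and for the original chain, two cases that the analysis in [1] could not address directly.

The order of the exponent is optimal for our RBM. By lemma 1(a) and (11), $\bar\pi$ is at most $2^{17d+1}$ times the uniform distribution. Swapping visible vectors with a single uniform level thus mixes in $2^{O(d)}$ iterations. The constant $\gamma$ is very small and the target is artificial, so the theorem makes no prediction for typical trained models.

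Three further limits should be noted.

1. The theorem concerns starting states that are typical for $\pi_{\rm PT}$. This bounds the mixing time and the spectral gap, but it does not exclude fast convergence of the original chain from a particular atypical initialization.
2. The bound is on the total variation distance. We do not claim a lower bound on the bias of the gradient.
3. Some restriction on the levels is necessary for lemma 4. Replacing the bits of $X$ one at a time by uniform bits erases $X$ along a path of $m+1$ distributions, and fully connected RBMs with enough hidden units can approximate all of them [19]. Whether some RBM defeats every ladder of fully connected RBMs of polynomial size remains open.

## 7. Conclusion

We constructed RBMs of polynomial size for which PT is torpid on every ladder with the same receptive fields. The lower bound is exponential in the number of visible units that a receptive field omits. It cannot be removed by changing the temperatures, the weights of the auxiliary models, the number of their hidden units, or the swapping scheme. Slow mixing of PT is therefore not always the result of a poorly chosen path: an architecture can contain models to which none of its paths gives efficient access.

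## Appendix A. Representing the tests by an RBM

Martens et al. [18] showed that RBMs can represent functions of the number of active inputs. We give a direct construction of the same kind for a test $(w,\Phi)$. Write $y=w\cdot u\in\{0,\dots,pm\}$ and $a_+=\max\{a,0\}$.

The function $2y^2-\mathbf 1_\Phi(y)$ has second differences between 2 and 6. It is therefore an affine function of $y$ plus

$$\sum_{a=0}^{pm}n_a(y-a)_+,\qquad n_a\in\{1,\dots,6\}.$$

Here we may take $n_0=n_{pm}=1$, because these two terms are affine on the range of $y$. To represent $-2y^2$, we expand the square and use the identity

$$-u_ju_{j'}=(2u_j-2u_{j'}-1)_+-u_j$$

for all pairs of bits with $w_jw_{j'}\ne0$.

Adding the two representations expresses $-\mathbf 1_\Phi(w\cdot u)$ as an affine function plus a sum of at most $pm+1+m^2$ terms $f(u)_+$. Each $f$ is affine, has integer coefficients of polynomial size, and depends only on the field of the test. At every $u$ exactly one of the functions $f$ vanishes, namely $n_a(y-a)$ with $a=y$.

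We do this for all $16(\tau+d)$ tests. Each $f$ becomes a hidden unit with input $2mf(u)$, and the affine parts, multiplied by $2m$, give the visible biases. Since $\tau=O(m^2)$ and $p=O(m^4)$, there are $n=O(m^7)$ hidden units. We have

$$\ln(1+e^{2mf})=2mf_++\ln(1+e^{-2m|f|}),$$

and the number of vanishing $f$ does not depend on $v$. Let $F(v)$ be the number of tests that $v$ fails. Then (1) gives

$$\bar\pi(v)\propto e^{-2mF(v)+\epsilon(v)},\qquad0\le\epsilon(v)\le ne^{-2m}\le\ln2 .$$

The function $F$ vanishes exactly on $S$. Hence $\bar\pi(v)\le2/|S|$ for all $v$, and the complement of $S$ has probability at most $2^{m+1}e^{-2m}\le2^{-m}$. This is (11).

## Appendix B. Proofs of the corollaries

*Corollary 1.* First let $N+1\le2^{\gamma d}$ and $k=\lfloor2^{\gamma d}\rfloor$. The indicator that the visible vector at level $N$ equals $v$ has variance at most $\bar\pi(v)$. Since $P$ is reversible and nonnegative definite,

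$$\sum_x\pi_{\rm PT}(x)\,|P_N^k(x,v)-\bar\pi(v)|\le e^{-k\,\mathrm{Gap}(P)}\sqrt{\bar\pi(v)} .$$

Summing over $v$ and using (3) gives $1\le2^{m/2}e^{-k\,\mathrm{Gap}(P)}$. Hence $\mathrm{Gap}(P)\le m/(2k)\le m2^{-\gamma d}$.

Now let $N+1>2^{\gamma d}$. All atoms of $\bar\pi$ are small, so some function of the visible vector at level $N$ takes values $\pm1$ and has variance at least $\frac12$. One iteration touches level $N$ with probability at most $3/(2N)$. The Dirichlet form of this function is thus at most $3/N$, and $\mathrm{Gap}(P)\le6/N\le m2^{-\gamma d}$. ∎

*Corollary 2.* Fix times $k<k'\le2^{\gamma d}$ and apply step 5 to the iterations between them. Consider the replica that is at level $N$ at time $k'$. Except with probability $\delta$, its visible vector at time $k$ is linked to an element of $S$. At most $|S|\ell^{120}\le2^{m-15d}$ vectors have this property, and the visible vector at level 0 is uniform. The replica was therefore at level 0 at time $k$ with probability at most $\delta+2^{-15d}$. There are at most $2^{2\gamma d}$ pairs of times. By (16), the total probability is at most $244\cdot2^{-2\gamma d}\le2^{-\gamma d}$. ∎
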